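\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\an}[1]{\langle#1\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Positive diagonal scaling of a tensor\\ with a random zero pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find how many nonzero entries, placed independently and uniformly at random, a nonnegative
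$m_1\times\dots\times m_d$ tensor needs in order to be diagonally equivalent to a tensor with
constant slice sums in each mode. Let $d,m_k\ge2$, $M=\max m_k$ and $D=\sum(m_k-1)\to\infty$.
The sharp threshold is $\max(2D,M\log M)$, however the number of modes varies. We give
corresponding conditions for arbitrary positive slice sums, when the positions are drawn from the
product of the prescribed sums. For $n\times\dots\times n$ tensors with constant slice sums and
$d\le(\frac12-\eps)\log n$, with high probability the scaling exists exactly from the moment when
every slice has two nonzero entries.
\end{abstract}

\section{Introduction}

We write $\an m=\{1,\dots,m\}$, and take integers $d\ge2$ and $m_1,\dots,m_d\ge2$. The entries of
a $d$-mode tensor $\cB=[b_\iota]$ are indexed by the \emph{positions}
$\iota=(i_1,\dots,i_d)\in\an{m_1}\times\dots\times\an{m_d}$. The \emph{slice} $v=(k,j)$ is formed
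by the entries with $i_k=j$, and $\cS$ is the set of all slices. We identify a position with the
set $\{(1,i_1),\dots,(d,i_d)\}$ of the slices through it, and put
\[
y(\iota):=\sum_{v\in\iota}y_v,\qquad y\in\R^{\cS}.
\]

Let $\s_k=(s_{k,1},\dots,s_{k,m_k})$, $k\in\an d$, be positive probability vectors, and write
$s_v=s_{k,j}$ for $v=(k,j)$. A nonnegative tensor $\cB$ is \emph{scalable} if, for some
$y\in\R^\cS$, each slice $v$ of $[b_\iota e^{y(\iota)}]$ has sum $s_v$. Put
\begin{equation}\label{defU}
\U:=\Big\{y\in\R^\cS:\ \sum_{j}s_{k,j}\,y_{(k,j)}=0\ \text{ for all }k\in\an d\Big\},\qquad
D:=\dim\U=\sum_{k}(m_k-1).
\end{equation}
Friedland \cite[Theorem 1.1]{Fri} gave the following criterion. A nonnegative tensor $\cB$ without
zero slices is scalable if and only if every $y\in\U$ that satisfies
\begin{equation}\label{crit}
y(\iota)\le0\quad\text{whenever }b_\iota>0
\end{equation}
satisfies all these inequalities with equality. In particular scalability depends only on the zero
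pattern, a fact which goes back to \cite{BR,FL}.

We ask when a random zero pattern meets this criterion. Let $X=(X_1,\dots,X_d)$ be a random
position with independent coordinates, $X_k$ having the law $\s_k$. For \emph{constant slice sums},
$s_{k,j}=1/m_k$, the position $X$ is uniform. Let $X^1,X^2,\dots$ be independent copies of $X$, and
let $\cB_N$ be any nonnegative tensor which is nonzero exactly at $X^1,\dots,X^N$. We call $y\in\U$
an \emph{$N$-solution} if $y(X^i)\le0$ for all $i\in\an N$. Limits refer to a sequence of instances,
in which $d$, $m_k$, $\s_k$ and $N$ may all vary. An event holds \emph{whp} if its probability tends
to $1$.

Two extreme cases have been studied. For $n\times\dots\times n$ tensors with constant slice sums, a
scaling gives a perfect fractional matching of a $d$-partite hypergraph. For $d=2$ such a matching
appears at $N\sim n\log n$, when the last zero slice disappears \cite{ER}. Krivelevich \cite{Kri}
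proved the hitting time theorem for perfect fractional matchings in hypergraphs of fixed
uniformity. Devlin and Kahn \cite{DK} showed that, for fixed $d$, the system \eqref{crit} whp has
only the zero solution if each slice chooses about $d^{4d}$ random positions. Recently Tran
\cite{Tra} used scaling to find the order of the threshold for fractional clique decompositions,
again with fixed uniformity.

At the other extreme are the $2\times\dots\times2$ tensors with constant slice sums. Here the
question is whether the center of a cube lies in the convex hull of $N$ random vertices, and the
threshold is $2d$ \cite{Fur}. The constant $2$ comes from Wendel's formula \cite{Wen}, which needs
central symmetry. Without symmetry one has only an inequality \cite{WW}, and the universality
theorems of \cite{OT} assume independent coordinates with bounded standardized moments. The
incidence vector of a random position is in general sparse and asymmetric, with dependent
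coordinates. The distribution-free bound of \cite{HLO} does apply to it, but for
$n\times\dots\times n$ tensors it requires $N$ of order at least $dn^2$.

Our main result covers all formats. It says that, to first order in $N$, the two obstructions seen
in the extreme cases are the only ones.

\begin{theo}\label{main}
Fix $\eps\in(0,1)$, let the positions $X^i$ be drawn from the product of $\s_1,\dots,\s_d$ as
above, and assume that $D\to\infty$.
\begin{enumerate}
\item If $N\ge(2+\eps)D$ and $\sum_v e^{-(1-\eps)Ns_v}\to0$, then whp $y=0$ is the only
$N$-solution, and $\cB_N$ is scalable.
\item If $N\le(2-\eps)D$, or if $\sum_v(1-s_v)^N\to\infty$, then whp no nonnegative tensor that
vanishes outside $\{X^1,\dots,X^N\}$ has the slice sums $s_v$. In particular whp $\cB_N$ is not
scalable.
\end{enumerate}
\end{theo}

The sum in part 2 is the expected number of zero slices of $\cB_N$. For constant slice sums the two
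parts meet.

\begin{corol}\label{cor}
Assume that the slice sums are constant and $D\to\infty$. Put $M=\max_k m_k$ and
\[
N^*:=\max(2D,\ M\log M).
\]
For each fixed $\eps\in(0,1)$, whp $\cB_N$ is scalable if $N\ge(1+\eps)N^*$, and whp it is not
scalable if $N\le(1-\eps)N^*$.
\end{corol}

Thus for $n\times\dots\times n$ tensors with $n\to\infty$ the threshold is $n\log n$, independently
of $d$, until $d$ reaches $\frac12\log n$. From there on it is asymptotic to $2dn$. In the first
range we can name the exact moment.

\begin{theo}\label{hit}
Fix $\eps\in(0,1)$. Assume that $m_1=\dots=m_d=n$, the slice sums are constant, and
$D=d(n-1)\to\infty$. Then whp the following holds simultaneously for all $N$ with
$|N-2D|\ge\eps D$: the tensor $\cB_N$ is scalable if and only if $N>2D$ and each of its slices has
at least two nonzero entries.

If moreover $d\le(\frac12-\eps)\log n$, then whp, for every $N$, the tensor $\cB_N$ is scalable if
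and only if each of its slices has at least two nonzero entries.
\end{theo}

The main work is part 1 of Theorem \ref{main}, proved in \S2. We separate the large and the small
coordinates of a solution, as is customary for random matrices \cite{RV}. Very large positive
coordinates are excluded by expansion. The very small coordinates behave as in a Gaussian model.
The remaining ones do not, but they are few, and act as an independent noise with nonnegative mean.
Such a noise cannot help to satisfy \eqref{crit}. Part 2 is proved in \S3, and the other two
statements in \S4. The standard inequalities of probability that we use can be found in
\cite{BLM}.

\section{Proof of the main theorem: existence}

For $S\subset\cS$ put $s(S)=\sum_{v\in S}s_v$. On $\R^\cS$ we use the inner product
$\an{y,y'}=\sum s_vy_vy'_v$ with its norm $\|y\|_2$, and the norms $\|y\|_1=\sum s_v|y_v|$ and
$\|y\|_\infty=\max|y_v|$. Let $\bar y=\sum s_vy_v=\E\,y(X)$. Subtracting from each mode of $y$ its
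weighted mean gives a vector $y^\circ\in\U$ with
\[
y(\iota)=\bar y+y^\circ(\iota),\qquad \|y^\circ\|_2\le\|y\|_2,\qquad
\|y^\circ\|_\infty\le2\|y\|_\infty .
\]
For $y,y'\in\U$ we have $\E\,y(X)y'(X)=\an{y,y'}$. Let $e_v$ be the coordinate vectors. If $v$ is a
zero slice of $\cB_N$, then $e_v^\circ$ is a nonzero $N$-solution. Hence, by Friedland's criterion,
$\cB_N$ is scalable whenever $0$ is the only $N$-solution.

Write $t^\pm=\max(\pm t,0)$. Let $y_{(a,b]}$ be obtained from $y$ by keeping the coordinates with
$a<|y_v|\le b$ and replacing the others by zero. Define $y_{\le b}$ and $y_{>a}$ likewise. Every
nonzero vector of $\U$ has a positive multiple in
\[
\cY:=\Big\{y\in\U:\ \sum_v s_v\min(y_v^2,|y_v|)=1\Big\}.
\]
For $y\in\cY$ and $0<\tau\le1\le T$ we have
\begin{equation}\label{tails}
s(\{|y_v|>\tau\})\le\tau^{-2},\quad \|y_{>\tau}\|_1\le\tau^{-1},\quad
s(\{|y_v|>T\})\le T^{-1},\quad \|y_{\le T}\|_2^2\le T.
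\end{equation}

\begin{lemma}\label{nondeg}
There is an absolute constant $c_0>0$ such that $\E|y(X)|\ge c_0$ for all $y\in\cY$.
\end{lemma}

\begin{proof}
The variables $\xi_k=y_{(k,X_k)}$ are independent and centered. Put $Z=\sum\xi_k^2$. By the
Marcinkiewicz--Zygmund inequality, $\E|y(X)|$ is at least an absolute constant times $\E\sqrt Z$.
Suppose that $\E\sqrt Z\to0$ along some sequence. Then $q:=\P(\max|\xi_k|\le1)\to1$. The events on
which exactly one $|\xi_k|$ exceeds $1$ give $\E\sqrt Z\ge q\|y_{>1}\|_1$. So $\|y_{>1}\|_1\to0$.
Consequently the sum of those $\xi_k^2$ which are at most $1$ has mean tending to $1$, and its
variance is at most $1$. It cannot tend to zero in probability, a contradiction.
\end{proof}

Up to and including Theorem \ref{key} we assume only that
\begin{equation}\label{H}
N\ge(2+\eps)D,\qquad \sum_v e^{-2Ns_v}\to0 .
\end{equation}
This weaker hypothesis allows zero slices, and will be needed in \S4. It implies that
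$|\cS|\le2D\le N$ and $\Delta:=N\min_v s_v\to\infty$. Let $\deg v$ be the number of $i\in\an N$
with $v\in X^i$.

\begin{lemma}\label{basic}
Assume \eqref{H}. For every $\eta>0$ there is $\theta>0$ such that whp the following hold.
\begin{enumerate}
\item[(a)] $\deg v\le4Ns_v$ for all $v$.
\item[(b)] $\sum_{i\le N}(|X^i\cap S|-1)^+\le\eta Ns(S)$ for all $S\subset\cS$ with
$s(S)\le\theta$.
\item[(c)] $\sum_{i\in R}|u(X^i)|\le\eta N$ for all $R\subset\an N$ with $|R|\le\theta N$ and all
$u\in\U$ with $\|u\|_2\le1$, $\|u\|_\infty\le1$.
\end{enumerate}
Furthermore, $\Theta:=\sup\{\frac1N\sum_{i\le N}|u(X^i)|:u\in\U,\ \|u\|_2\le1\}$ satisfies
$\E\,\Theta\le3$.
\end{lemma}

\begin{proof}
(a) Chernoff's bound gives $\P(\deg v>4Ns_v)\le e^{-2Ns_v}$.

(b) Put $t=3/\eta$, and let $p=s(S)\le e^{-2t}$. The variable $Z=|X\cap S|$ is a sum of independent
indicators and has mean $p$, so $\P(Z=r)\le p^r/r!$. Hence
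\[
\E\,e^{t(Z-1)^+}\le1+\sum_{r\ge2}\frac{(e^tp)^r}{r!}\le1+(e^tp)^2\le e^p .
\]
So $S$ violates (b) with probability at most $e^{-2Ns(S)}$. The sum of these bounds over all
nonempty $S$ is at most $\prod_v(1+e^{-2Ns_v})-1\to0$.

(c) Put $t=8/\eta$ and let $\theta\le1/(e^t+1)$. For $u$ as in (c), $u(X)$ is a sum of independent
centered variables, bounded by $1$, of total variance at most $1$. So
$\E\,e^{\pm tu(X)}\le\exp(e^t)$ and $\E\,e^{t|u(X)|}\le\exp(e^t+1)$. For fixed $u$ and $R$ we get
\[
\P\Big(\sum_{i\in R}|u(X^i)|>\eta N/2\Big)\le e^{-4N+N}.
\]
The admissible $u$ form the unit ball of a norm on $\U$. This ball has a $\frac12$-net of at most
$5^D$ points, and the supremum of a seminorm on the ball is at most twice its maximum on the net.
It remains to note that $2^N5^De^{-3N}\to0$.

Finally, let $\epsilon_i$ be independent random signs. Symmetrization and contraction give
\[
\E\,\Theta\le1+\frac2N\,\E\sup_{\|u\|_2\le1}\sum_i\epsilon_iu(X^i)\le1+2\sqrt{D/N}\le3.
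\qedhere
\]
\end{proof}

Fix $c>0$, and call a slice $v$ \emph{low} if $\deg v<cNs_v$. The next lemma integrates the
expansion property (b) over level sets, in the manner of \cite{DK}.

\begin{lemma}\label{spikes}
Assume \eqref{H}. For every $\eta>0$ there is $T$ such that whp every $N$-solution $y\in\cY$
satisfies
\[
\sum_{v\text{ not low},\ y_v>T}s_vy_v\le\eta .
\]
\end{lemma}

\begin{proof}
It suffices to get the bound $3\eta/c$. Choose $L\ge1$ such that (b) holds with $\eta$ and
$\theta=1/L$. Choose $\theta'$ such that (c) holds with $\eta/(2L)$ and $\theta'$. Take $T\ge L$
with $4/T\le\min(\eta,\theta')$. Let $R$ be the set of $i\in\an N$ such that $X^i$ contains a slice
$v$ with $y_v>T$. By (a) and \eqref{tails}, $|R|\le4N/T$.

Let $a_i$ and $b_i$ be the sums of $|y_v|$ over the $v\in X^i$ with $y_v>L$ and with $y_v<-L$,
respectively. From $y(X^i)\le0$ we get
\[
a_i\le\min(a_i,b_i)+|y_{\le L}(X^i)| .
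\]
Put $S_t=\{v:|y_v|>\max(t,L)\}$. The number $\min(a_i,b_i)$ does not exceed the sum $a_i+b_i$ with
its largest term $|y_v|$ deleted, which equals $\int_0^\infty(|X^i\cap S_t|-1)^+dt$. Since
$s(S_t)\le1/L$, (b) yields
\[
\sum_i\min(a_i,b_i)\le\eta N\int_0^\infty s(S_t)\,dt=\eta N\|y_{>L}\|_1\le\eta N .
\]
The mean of $y_{\le L}(X)$ is minus the mean of $y_{>L}(X)$, so its modulus is at most $1$.
Property (c) applies to $(y_{\le L})^\circ/(2L)$. Hence
$\sum_{i\in R}|y_{\le L}(X^i)|\le|R|+\eta N\le2\eta N$. Altogether
\[
\sum_{y_v>T}y_v\deg v\le\sum_{i\in R}a_i\le3\eta N .\qedhere
\]
\end{proof}

We now decompose the vectors of $\cY$. Put $J=\lfloor\frac12\log_3\log\Delta\rfloor$ and
$\tau_j=\Delta^{-3^{j-J}/4}$ for $j\in\an J$. Then $J\to\infty$, $\tau_{j+1}=\tau_j^3$, and
$\Delta^{-1/4}\le\tau_j\le\tau_1\to0$. The intervals $(\tau_j^3,\tau_j]$ are disjoint. So for each
$y\in\cY$ we can fix $\tau\in\{\tau_1,\dots,\tau_J\}$ with $\|y_{(\tau^3,\tau]}\|_2^2\le1/J$. Define
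\[
f_y:=(y_{\le\tau^3})^\circ,\qquad z_y(\iota):=z_0+\sum_{v\in\iota}z_v .
\]
Here $z_0$ and the $z_v$ are the number $\overline{y_{\le\tau}}$ and the coordinates of
$y_{(\tau,1/\tau]}$, rounded toward zero to multiples of $\tau^3$. Note that $\|f_y\|_2\le1$ and
$\|f_y\|_\infty\le2\tau^3$. The error $r_y(\iota):=\min(1,|y(\iota)-f_y(\iota)-z_y(\iota)|)$ is at
most
\[
|(y_{(\tau^3,\tau]})^\circ(\iota)|+\tau^3\big(1+\#\{v\in\iota:|y_v|>\tau\}\big)
+\#\{v\in\iota:|y_v|>1/\tau\}.
\]
Thus \eqref{tails}, together with (a) for the second inequality, gives
\begin{equation}\label{err}
\E\,r_y(X)\le J^{-1/2}+3\tau_1,\qquad \frac1N\sum_{i\le N}r_y(X^i)\le\Theta J^{-1/2}+9\tau_1 .
\end{equation}

Let $\ell(t)=\min(1,t^+)$. For a closed interval $I\subset[0,1]$ and a real random variable $W$ put
\[
\Gamma(I,W):=\E\min_{f\in\U,\ \|f\|_2\in I}\ \frac1N\sum_{i\le N}\ell(\an{g_i,f}+W_i).
\]
Here the $g_i$ are standard Gaussian vectors of $\U$, the $W_i$ are copies of $W$, and all of them
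are independent. In the expression $\Gamma(I,z_y(X))$ the vector $y$ is regarded as fixed. The next
proof is a Lindeberg replacement in a smoothed minimum. For the polynomial approximation used in
it, compare \cite{MS}.

\begin{lemma}\label{compare}
Assume \eqref{H}, and fix $I$ and $\eta>0$. Then whp every $y\in\cY$ with $\|f_y\|_2\in I$
satisfies
\[
\frac1N\sum_{i\le N}\ell(y(X^i))\ge\Gamma(I,z_y(X))-\eta .
\]
\end{lemma}

\begin{proof}
For $\tau\in\{\tau_1,\dots,\tau_J\}$ let $\cZ_\tau$ be the set of the functions $z_y$ that arise
with this $\tau$. For $z\in\cZ_\tau$ the set $S=\{v\in\cS:z_v\ne0\}$ has $s(S)\le\tau^{-2}$, so
$|S|\le N\Delta^{-1/2}$. Each coefficient, including $z_0$, has modulus at most $1/\tau$, and so has
at most $3\tau^{-4}\le3\Delta$ possible values. Since $|\cS|\le N$, we obtain
\begin{equation}\label{entropy}
\log\sum_\tau|\cZ_\tau|=O(N\Delta^{-1/2}\log\Delta)=o(N).
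\end{equation}

Fix $\rho\in(0,1)$ and put $\beta=\rho^{-1}\log(1+2/\rho)$. Let
$\cF_\tau=\{f\in\U:\|f\|_2\in I,\ \|f\|_\infty\le2\tau^3\}$. We may ignore those $\tau$ for which
this set is empty. Choose a $\rho$-net $\cN_\tau\subset\cF_\tau$ for $\|\cdot\|_2$ with at most
$(1+2/\rho)^D$ points. For $z\in\cZ_\tau$ put
\[
F:=-\frac1\beta\log\sum_{f\in\cN_\tau}\exp\Big(-\beta\sum_{i\le N}\ell\big(f(X^i)+z(X^i)\big)\Big).
\]
The minimum over $\cN_\tau$ of the inner sum lies between $F$ and $F+\rho N$. Let $F'$ be defined
like $F$, with $\an{g_i,f}$ in place of $f(X^i)$. Then $\E F'\ge N\Gamma(I,z(X))-\rho N$. We claim
that
\begin{equation}\label{lind}
\E F-\E F'=o(N)\quad\text{uniformly in }\tau\text{ and }z .
\end{equation}

Replace $f(X^i)$ by $\an{g_i,f}$ for one $i$ at a time. Conditionally on the data with the other
indices, one replacement changes the expectation by $\pm\beta^{-1}$ times
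\[
\E\log\int e^{-\beta\ell(f(X)+z(X))}d\mu(f)-\E\log\int e^{-\beta\ell(\an{g,f}+z(X))}d\mu(f).
\]
Here $\mu$ is a probability measure on $\cN_\tau$, and $g$ is a copy of $g_i$ independent of $X$.
Both integrals lie in $[e^{-\beta},1]$, where the logarithm is a uniform limit of polynomials.
Write the $r$-th power of each integral as an integral over $\cN_\tau^{\,r}$. It then suffices to
show, for fixed $r$ and a fixed bounded Lipschitz function $\varphi$ on $\R^r$, that
\begin{equation}\label{clt}
\E\,\varphi\big((f_a(X)+z(X))_{a\le r}\big)-\E\,\varphi\big((\an{g,f_a}+z(X))_{a\le r}\big)\to0
\end{equation}
uniformly in $\tau$, $z\in\cZ_\tau$ and $f_1,\dots,f_r\in\cF_\tau$.

Take independent copies $X',X''$ of $X$. Put $X_k=X'_k$ if neither $(k,X'_k)$ nor $(k,X''_k)$ lies
in $S$, and $X_k=X_k''$ otherwise. This $X$ has the correct law, and $z(X)=z(X'')$. The expected
number of $k$ with $X_k\ne X'_k$ is at most $2s(S)$. Therefore
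\[
\E|f_a(X)-f_a(X')|\le4\tau^3\cdot2\tau^{-2}\le8\tau_1 .
\]
The vector $(f_a(X'))_{a\le r}$ is independent of $z(X'')$. It is a sum of independent centered
vectors whose coordinates are bounded by $2\tau_1^3\to0$, and its covariance matrix
$(\an{f_a,f_b})$ is bounded. By the Lindeberg central limit theorem, its bounded-Lipschitz distance
from $(\an{g,f_a})_{a\le r}$ tends to zero uniformly. Conditioning on $z(X'')$ gives \eqref{clt},
and so \eqref{lind}.

Changing one $X^i$ changes $F$ by at most $1$. Hence $\P(F<\E F-\rho N)\le e^{-2\rho^2N}$ by the
bounded differences inequality. By \eqref{entropy}, whp $F\ge\E F-\rho N$ for all $\tau$ and $z$.
Approximate $f_y$ by a point of the net, and use \eqref{err}. We find that whp, for all the $y$ in
question,
\[
\frac1N\sum_{i\le N}\ell(y(X^i))\ge\Gamma(I,z_y(X))-2\rho-\Theta(\rho+J^{-1/2})-o(1).
\]
Since $\P(\Theta>\rho^{-1/2})\le3\sqrt\rho$ and $\rho$ is arbitrary, the lemma follows.
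\end{proof}

To estimate $\Gamma$ we use Gordon's inequality \cite{Gor}, in the following form \cite{TOH}. Let
$K\subset\U$ and $\Lambda\subset\R^N$ be compact, and let $\psi$ be continuous on $K\times\Lambda$.
Let $\gamma\in\R^N$ and $h\in\U$ be independent standard Gaussian vectors, and let $|\cdot|$ be the
Euclidean norm of $\R^N$. Then for every $t$
\begin{equation}\label{gordon}
\P\Big(\min_{f\in K}\max_{\lambda\in\Lambda}\Big[\sum_i\lambda_i\an{g_i,f}+\psi\Big]<t\Big)
\le2\,\P\Big(\min_{f\in K}\max_{\lambda\in\Lambda}
\big[\|f\|_2\,\gamma^\top\lambda+|\lambda|\an{h,f}+\psi\big]\le t\Big).
\end{equation}

\begin{lemma}\label{gauss}
Assume \eqref{H}. Let real random variables $W$, one for each instance, converge in law to an
integrable $W_\infty$ with $\E W_\infty\ge0$. Let $\sigma\in[0,1]$, and suppose that $\sigma>0$ or
$\P(W_\infty\ne0)>0$. Then there is a closed interval $I$ with rational endpoints, which is a
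neighborhood of $\sigma$ in $[0,1]$, such that $\liminf\Gamma(I,W)>0$.
\end{lemma}

\begin{proof}
Put $b=(2+\eps)^{-1/2}$, and take $\gamma_1$ independent of $W_\infty$. Then
\[
\E\big((\sigma\gamma_1+W_\infty)^+\big)^2>\sigma^2b^2 .
\]
Indeed, if $\sigma>0$ the left side is at least $\sigma^2/2$ by Jensen's inequality, and if
$\sigma=0$ then $\P(W_\infty>0)>0$. Choose $L$ so large that
$a:=\big(\E\min(L,(\sigma\gamma_1+W_\infty)^+)^2\big)^{1/2}>\sigma b$. Put $\delta=(a-\sigma b)/6$
and choose $I\subset[\sigma-\delta,\sigma+\delta]$.

Define $\xi(r)\in\R^N$ by $\xi_i(r)=\min(L,(r\gamma_i+W_i)^+)$. By Hoeffding's inequality and
Gaussian concentration there is $c_1>0$ such that, for all late instances, with probability at
least $1-e^{-c_1N}$,
\[
|\xi(\sigma)|\ge(a-\delta)\sqrt N,\qquad|\gamma|\le2\sqrt N,\qquad
\|h\|_2\le\min(1,b+\delta)\sqrt N .
\]
As $|\xi(r)-\xi(\sigma)|\le|r-\sigma|\,|\gamma|$, these inequalities imply
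\begin{equation}\label{aux}
|\xi(r)|-r\|h\|_2\ge\delta\sqrt N\quad\text{for all }r\in I .
\end{equation}

Choose $\theta>0$ such that $L\sqrt\theta\le\delta/3$ and the number of sets $R\subset\an N$ with
$|R|\le\theta N$ is at most $e^{c_1N/2}$. For each such $R$ apply \eqref{gordon}, conditionally on
the $W_i$, with
\[
K=\{f:\|f\|_2\in I\},\qquad
\Lambda=\{\lambda\ge0:|\lambda|\le1,\ \lambda_i=0\text{ for }i\in R\},\qquad
\psi=\sum_i\lambda_iW_i .
\]
Under \eqref{aux} the min-max on the right of \eqref{gordon} is at least
$\delta\sqrt N-L\sqrt{\theta N}>\delta\sqrt N/2$. So with probability at least $1-2e^{-c_1N/2}$,
\[
\sum_{i\notin R}\big((\an{g_i,f}+W_i)^+\big)^2\ge\delta^2N/4
\quad\text{for all such }R\text{ and all }f\in K .
\]
Then each $f\in K$ has more than $\theta N$ indices $i$ with $\an{g_i,f}+W_i>\delta/4$. Hence
$\liminf\Gamma(I,W)\ge\theta\,\ell(\delta/4)$.
\end{proof}

\begin{theo}\label{key}
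Assume \eqref{H}, fix the constant $c>0$ in the definition of low slices, and let $\kappa\to0$ be
nonnegative and nonrandom. Then whp there is no nonzero $N$-solution $y$ such that
\begin{equation}\label{comp}
2\sum_{v\text{ low}}s_vy_v^+\le\sum_{u\in H}s_uy_u^-
\quad\text{for some }H\subset\cS\text{ with }s(H)\le\kappa .
\end{equation}
\end{theo}

\begin{proof}
Suppose that, along a subsequence, such a solution exists with probability bounded away from zero.
Lemmas \ref{spikes} and \ref{compare}, for rational $\eta$ and intervals $I$ with rational
endpoints, provide countably many statements that hold whp. Passing to a further subsequence, we can
fix for each instance an outcome $X^1,\dots,X^N$ and an $N$-solution $y\in\cY$ satisfying
\eqref{comp}, so that each of these statements fails for only finitely many instances. From now on
$y$ is nonrandom. We pass to subsequences freely.

Put $P(T)=\sum_{y_v>T}s_vy_v$ and $Q(T)=\sum_{y_v<-T}s_v|y_v|$. For $T\ge1$ these numbers lie in
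$[0,1]$, and we may assume that they converge for every integer $T\ge1$. As $T\to\infty$ the limits
decrease to some $P$ and $Q$. For each rational $\eta>0$ and each sufficiently large fixed $T$,
Lemma \ref{spikes} and \eqref{comp} give eventually
\[
P(T)\le\eta+\tfrac12\big(Q(T)+T\kappa\big).
\]
Therefore $P\le Q/2$.

Choose $T^*\to\infty$ so slowly that $P(T^*)\to P$ and $Q(T^*)\to Q$, and put
\[
Y:=y_{\le T^*}(X)-f_y(X).
\]
For a fixed integer $T$, the variable $y_{\le T}(X)-f_y(X)$ is bounded in $L^2$ by \eqref{tails}.
Eventually its $L^1$ distance from $Y$ is at most $P(T)+Q(T)-P(T^*)-Q(T^*)$, and the limit of this
quantity tends to zero as $T\to\infty$. So the variables $Y$ are uniformly integrable. We may
assume that $Y$ converges in law to $W_\infty$, and that $\|f_y\|_2\to\sigma$. Since $\bar y=0$,
\[
\E W_\infty=\lim\big(Q(T^*)-P(T^*)\big)=Q-P\ge Q/2\ge0 .
\]
If $\sigma=0$ and $W_\infty=0$ almost surely, then $Q=P=0$, and
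\[
\E|y(X)|\le\E|Y|+\|f_y\|_2+P(T^*)+Q(T^*)\to0 .
\]
This is excluded by Lemma \ref{nondeg}.

We have $\P(y(X)\ne y_{\le T^*}(X))\le1/T^*$. By \eqref{err}, $z_y(X)-Y\to0$ in probability, so
$z_y(X)$ converges in law to $W_\infty$. Lemma \ref{gauss} gives an interval $I$ with rational
endpoints, eventually containing $\|f_y\|_2$, such that $\liminf\Gamma(I,z_y(X))>0$. By Lemma
\ref{compare}, $\sum_i\ell(y(X^i))>0$ for all late instances. This is impossible for an
$N$-solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
The hypotheses imply \eqref{H}. Choose $c\in(0,1)$ with $1-c+c\log c\ge1-\eps$. By Chernoff's bound
a slice $v$ is low with probability at most $e^{-(1-\eps)Ns_v}$. So whp there are no low slices, and
\eqref{comp} holds for every $y$ with $H=\emptyset$. Apply Theorem \ref{key}.
\end{proof}

\section{Proof of the main theorem: nonexistence}

Wagner and Welzl \cite{WW} proved that the convex hull of $N$ independent vectors with a common
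absolutely continuous law in $\R^m$ contains the origin with probability at most
\begin{equation}\label{ww}
\P\big(\mathrm{Bin}(N-1,\tfrac12)\ge m\big).
\end{equation}
For an arbitrary common law, \eqref{ww} still bounds the probability that the origin lies in the
\emph{interior} of the hull. To see this, add a small Gaussian noise and let it tend to zero. Our
law is discrete, so we must also exclude the boundary. We use two elementary lemmas.

\begin{lemma}\label{subspace}
Let $\bL\subset\U$ be a subspace of dimension $r$. Then
\[
\P\big(y(X)=0\text{ for all }y\in\bL\big)\le\exp\big(-\min\{s(S):|S|=r\}\big).
\]
\end{lemma}

\begin{proof}
Let $\bL_k$ consist of the vectors of $\bL$ that vanish on the modes $k+1,\dots,d$. Its projection
to mode $k$ has dimension $r_k=\dim\bL_k-\dim\bL_{k-1}$, and $\sum r_k=r$. Given
$X_1,\dots,X_{k-1}$, let $A$ be the set of the values of $X_k$ for which $y(X)=0$ for all
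$y\in\bL_k$. If $A\ne\emptyset$, then each projected vector is constant on $A$ and has weighted mean
zero, so $r_k\le m_k-|A|$. Hence the conditional probability that $X_k\in A$ is at most
$1-t_k\le e^{-t_k}$, where $t_k$ is the sum of the $r_k$ smallest coordinates of $\s_k$. Multiply
these bounds.
\end{proof}

\begin{lemma}\label{half}
Let $\lambda_1,\dots,\lambda_r>0$ and $0<t<\sum\lambda_i$. Let $A\subset\an r$ contain each index
independently with the same probability $p\in(0,1)$. Then
$\P(\sum_{i\in A}\lambda_i=t)\le\frac12$.
\end{lemma}

\begin{proof}
The sets of weight $t$ form an antichain, which contains neither $\emptyset$ nor $\an r$. If it is
nonempty, then by the LYM inequality its probability is at most $\max_{0<l<r}b_l$, where
$b_l=\binom rlp^l(1-p)^{r-l}$. For $0<l<r$ we have
$b_l^2\le4b_{l-1}b_{l+1}\le(b_{l-1}+b_{l+1})^2$, and so $b_l\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
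The events that two given slices are zero are independent if the slices belong to different modes,
and negatively correlated otherwise. So the variance of the number of zero slices is at most its
mean $\sum_v(1-s_v)^N$. If the mean tends to infinity, then whp there is a zero slice, and the
assertion follows.

Now let $N\le(2-\eps)D$. By monotonicity we may take $N=\lfloor(2-\eps)D\rfloor$. Passing to
subsequences, we may assume that $\sum_v(1-s_v)^N$ is bounded. Then, for each fixed $C$, the number
of slices with $s_v\le C/D$ is bounded. With $\alpha=\eps/8$ this gives
\begin{equation}\label{heavy}
\omega:=\min\{s(S):|S|\ge\alpha D\}\to\infty .
\end{equation}
Each mode has total weight $1$, so eventually $m_k<\alpha D$ for all $k$. Hence we can split the
modes into two groups, so that the sum $D''$ of the numbers $m_k-1$ over the second group lies in
$[\alpha D,2\alpha D]$. Consider the polytope
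\[
\Pi:=\Big\{\lambda\in\R_+^N:\ \sum_{i:\,v\in X^i}\lambda_i=s_v\ \text{ for all slices $v$ of the
first group}\Big\}.
\]
It depends only on the coordinates of the $X^i$ in the first group. We shall show that $\Pi$ has
small dimension, and then that the equations of the second group leave nothing of it. The empty set
has dimension $-1$.

Let $\U'$ consist of the vectors of $\U$ that vanish on the second group. For $R\subset\an N$ put
$R^\perp=\{y\in\U':y(X^i)=0\text{ for }i\in R\}$. Only finitely many subspaces can occur as
$R^\perp$. So there is a nonrandom subspace $\V\subset\U'$ of codimension $\lceil\alpha D\rceil$
which meets trivially all those of dimension at most $\lceil\alpha D\rceil$. We have
$\dim\V\ge(1-3\alpha)D-1$ and $N/2\le(1-4\alpha)D$. Apply \eqref{ww} to the linear functionals
$y\mapsto y(X^i)$ on $\V$. Whp the origin is not interior to their convex hull, and then $\V$
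contains a nonzero $N$-solution $y$.

Put $R=\{i\in\an N:y(X^i)=0\}$. As $y\in R^\perp\cap\V$, we have $\dim R^\perp>\alpha D$. Each
$\lambda\in\Pi$ satisfies $\sum_i\lambda_iy'(X^i)=0$ for all $y'\in\U'$. Taking $y'=y$ shows that
$\lambda$ is supported in $R$. So $\lambda$ is a linear dependence among the functionals on $\U'$
indexed by $R$. Let $R_0\subset R$ index a basis of their span. Then
\[
R_0^\perp=R^\perp,\qquad \dim\Pi\le|R\setminus R_0| .
\]
For fixed disjoint sets $R_0,R_1\subset\an N$, condition on the $X^i$ with $i\in R_0$. By Lemma
\ref{subspace} and \eqref{heavy}, the probability that $\dim R_0^\perp\ge\alpha D$ and
$R_0^\perp\subset R_1^\perp$ is at most $e^{-\omega|R_1|}$. Since $3^Ne^{-\omega\alpha D/4}\to0$,
whp
\[
\dim\Pi<\alpha D/4 .
\]

Now condition on the first group, and reveal the second in $D''$ steps. For each of its modes $k$,
and for $j=1,\dots,m_k-1$ in turn, reveal which indices $i$ have $X^i_k=j$, and intersect the
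current polytope with the equation of the slice $(k,j)$. Suppose that the polytope is nonempty
before this step, and select a point $\lambda$ in it. Since $\sum\lambda_i=1$, the indices not yet
assigned in mode $k$ have total weight $s_{k,j}+\dots+s_{k,m_k}>s_{k,j}$. They are assigned to $j$
independently, with equal probabilities. By Lemma \ref{half}, with conditional probability at least
$\frac12$ the point $\lambda$ violates the new equation, and then the dimension drops. Hence, given
$\dim\Pi<\alpha D/4$, the final polytope is nonempty with probability at most
\[
\P\big(\mathrm{Bin}(D'',\tfrac12)\le\alpha D/4\big)\to0 .
\]
A nonnegative tensor with the slice sums $s_v$, vanishing outside $\{X^1,\dots,X^N\}$, would give a
point of the final polytope.
\end{proof}

\section{Constant slice sums}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $N\ge(1+\eps)N^*$ and put $x=(1-\eps/4)N/M$. Then $x\ge(1+\eps/2)\log M$ and $x\ge2D/M$. Since
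$D\to\infty$, these inequalities force $x\to\infty$. They also give
\[
\sum_ve^{-(1-\eps/4)Ns_v}\le2De^{-x}\le Mxe^{-x}\le xe^{-\eps x/(2+\eps)}\to0 .
\]
So part 1 of Theorem \ref{main} applies, with $\eps/4$.

Let $N\le(1-\eps)N^*$. Along the instances with $N^*=2D$ we have $N\le(2-\eps)D$. Along the others
$M\to\infty$ and $M(1-1/M)^N\ge M^{\eps-o(1)}\to\infty$. In both cases part 2 applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hit}]
By part 2 of Theorem \ref{main}, whp no $\cB_N$ with $N\le(2-\eps)D$ is scalable. It remains to
consider $N\ge(2+\eps)D$. Passing to subsequences, we distinguish two cases.

Suppose first that $d\ge\log n$. Then $2D\ge n\log n$. By the preceding proof, whp $0$ is the only
$N$-solution for $N=\lceil(2+\eps)D\rceil$, and hence for all larger $N$. All these $\cB_N$ are
scalable. Each of their slices has at least two nonzero entries. Indeed, if a slice $v$ had its only
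nonzero entry at $\iota$, then $(e_v-e_u)^\circ$ would be a nonzero $N$-solution for any
$u\in\iota\setminus\{v\}$.

Suppose now that $d<\log n$, so that $n\to\infty$. Put
\[
N_0=\big\lceil\max\big((2+\eps)D,\ 0.9\,n\log n\big)\big\rceil,\qquad
N_1=\lceil3n\log n\rceil\ge N_0 .
\]
Whp every $\cB_N$ with $N<0.9\,n\log n$ has a zero slice, so only $N\ge N_0$ matters. Hypothesis
\eqref{H} holds for $N_0$, because $dn\cdot n^{-1.8}\to0$. Define low slices with respect to
$X^1,\dots,X^{N_0}$ and $c=1/100$. As is usual in hitting time arguments, see \cite[\S5]{DK}, we
show that they are few and far apart.

Condition on any two of the $X^i$, and fix $r\in\{1,2\}$ distinct slices. Let $Z$ be the sum of
their degrees. Markov's inequality for $c^Z$ shows that they are all low with probability at most
\[
\big(c^{-cN_0/n}\,e^{-(1-c)(N_0-2)/n}\big)^r\le n^{-0.8r}
\]
for large $n$. It follows that whp $X^1,\dots,X^{N_1}$ have the following properties.
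\begin{enumerate}
\item[(i)] Every slice occurs at least twice, and no position occurs three times. The expected
numbers of exceptions are $O(dn^{-2}\log n)$ and at most $N_1^3n^{-2d}$.
\item[(ii)] There are at most $n^{0.3}$ low slices. Their expected number is at most $dn^{0.2}$.
\item[(iii)] No $X^i$ contains two low slices. The expected number of exceptions is at most
$N_1d^2n^{-1.6}$.
\item[(iv)] If $i\ne i'$, and $v\in X^i$ and $v'\in X^{i'}$ are low, then $X^i\setminus\{v\}$ and
$X^{i'}\setminus\{v'\}$ are disjoint. The expected number of exceptions is at most
$N_1^2d^3n^{-1}n^{-1.6}$ for $v\ne v'$, and at most $N_1^2d^2n^{-2}n^{-0.8}$ for $v=v'$.
\end{enumerate}
For each low slice $v$ take the first two indices $i$ with $v\in X^i$. By (iii) and (iv), the
resulting sets $X^i\setminus\{v\}$ are pairwise disjoint and contain no low slice. Their union $H$
has $s(H)\le\kappa:=2dn^{-0.7}\to0$. By (i), each slice that is not low has at least two nonzero
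entries in $\cB_{N_0}$.

Let $N\ge N_0$, and suppose that every slice of $\cB_N$ has at least two nonzero entries. Then all
the chosen indices are at most $N$. An $N$-solution $y$ is an $N_0$-solution, and it satisfies
\[
y_v^+\le\sum_{u\in X^i\setminus\{v\}}y_u^-
\]
for each low $v$ and both of its chosen indices $i$. Summing these inequalities gives \eqref{comp}.
By Theorem \ref{key}, applied once at $N_0$, we have $y=0$. So $\cB_N$ is scalable.

Conversely, suppose that a slice $v$ of $\cB_N$ has at most one nonzero entry. Then $v$ is low. If
$v$ is a zero slice, $\cB_N$ is not scalable. Otherwise let $u\ne v$ be another slice through its
nonzero entry. By (iii) $u$ is not low, so it has a second nonzero entry. In every nonnegative
tensor with the zero pattern of $\cB_N$ the sum of $u$ therefore exceeds the sum of $v$. Again
$\cB_N$ is not scalable. This proves the first assertion.

Finally, if $d\le(\frac12-\eps)\log n$, then $n\to\infty$ and $(2+\eps)D\le(1-\eps)n\log n$. So whp
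every $\cB_N$ with $N\le(2+\eps)D$ has a zero slice, and the second assertion follows from the
first.
\end{proof}

\section{Remarks}

Theorem \ref{hit} yields a limit law. Let $n\to\infty$, $d\le(\frac12-\eps)\log n$, and
$N=n(\log(dn)+\log\log n+x+o(1))$ with $x$ fixed. Then
\[
\P(\cB_N\text{ is scalable})\to\exp(-e^{-x}).
\]
Indeed, by (i) and (iv) above, whp a slice has at least two nonzero entries exactly when it has
occurred at least twice. Any fixed number $r$ of distinct slices all occur at most once with
probability $(1+o(1))(e^{-x}/(dn))^r$. So the number of such slices is asymptotically Poisson with
mean $e^{-x}$.

Part 2 of Theorem \ref{main} excludes all nonnegative tensors supported in the pattern, and not only
the scalings of $\cB_N$. Hence, as $dn\to\infty$, the number $\max(2d(n-1),n\log n)$ is also the
sharp threshold for a perfect fractional matching in the random $d$-partite $d$-uniform hypergraph
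with parts of size $n$, for every $d\ge2$. Theorem \ref{main} can also be read statistically. It
tells when a sample from a population with $d$ independent categorical attributes can be reweighted
to match all the population margins, as in the raking method of \cite{DS}.

We have not determined the behavior inside the window $N=(2+o(1))D$, nor the exact hitting time for
modes of unequal lengths. We have also assumed throughout that the positions are drawn from the
product of the prescribed slice sums. For other laws, such as uniform positions with nonconstant
slice sums, we leave the threshold open.

\begin{thebibliography}{99}
\bibitem{BR} R.B. Bapat and T.E.S. Raghavan, An extension of a theorem of Darroch and Ratcliff in
loglinear models and its application to scaling multidimensional matrices, \emph{Linear Algebra
Appl.} 114/115 (1989), 705--715.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford
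University Press, 2013.
\bibitem{DS} W.E. Deming and F.F. Stephan, On a least squares adjustment of a sampled frequency
table when the expected marginal totals are known, \emph{Ann. Math. Statist.} 11 (1940), 427--444.
\bibitem{DK} P. Devlin and J. Kahn, Perfect fractional matchings in $k$-out hypergraphs,
arXiv:1703.03513.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On random matrices, \emph{Magyar Tud. Akad. Mat.
Kutat\'o Int. K\"ozl.} 8 (1964), 455--461.
\bibitem{FL} J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, \emph{Linear
Algebra Appl.} 114/115 (1989), 717--735.
\bibitem{Fri} S. Friedland, Positive diagonal scaling of a nonnegative tensor to one with
prescribed slice sums, \emph{Linear Algebra Appl.} 434 (2011), 1615--1619.
\bibitem{Fur} Z. F\"uredi, Random polytopes in the $d$-dimensional cube, \emph{Discrete Comput.
Geom.} 1 (1986), 315--319.
\bibitem{Gor} Y. Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J.
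Math.} 50 (1985), 265--289.
\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given
vector is in the convex hull of a random sample, arXiv:2101.04250.
\bibitem{Kri} M. Krivelevich, Perfect fractional matchings in random hypergraphs, \emph{Random
Structures Algorithms} 9 (1996), 317--334.
\bibitem{MS} A. Montanari and B. Saeed, Universality of empirical risk minimization, \emph{Proc.
Conference on Learning Theory}, 2022.
\bibitem{OT} S. Oymak and J.A. Tropp, Universality laws for randomized dimension reduction, with
applications, \emph{Inf. Inference} 7 (2018), 337--446.
\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood--Offord problem and invertibility of
random matrices, \emph{Adv. Math.} 218 (2008), 600--633.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise
analysis of the estimation error, \emph{Proc. Conference on Learning Theory}, 2015.
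\bibitem{Tra} T. Tran, The threshold for fractional clique decompositions of random hypergraphs,
via matrix scaling, arXiv:2610.00924.
\bibitem{WW} U. Wagner and E. Welzl, A continuous analogue of the upper bound theorem,
\emph{Discrete Comput. Geom.} 26 (2001), 205--219.
\bibitem{Wen} J.G. Wendel, A problem in geometric probability, \emph{Math. Scand.} 11 (1962),
109--111.
\end{thebibliography}
\end{document}
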